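# The Best Possible Integral Test for Estimating a Density at a Point

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wegman and Davies showed that a centered recursive density estimator obeys the Kolmogorov–Erdős integral test, whose integrand is $t^{-1}\phi e^{-\phi^2/2}$. We find the corresponding test for the actual error of the best of all estimators. The point $x$ is fixed, $f(x)>0$, and $f$ satisfies a smoothness condition at $x$ with known order $r\le 2$ and known constant. The error bound associated with a nondecreasing function $\phi$ can be met eventually, almost surely, for every such $f$ if and only if
$$\int^\infty \frac{\phi(t)^{1/2}}{t\log\phi(t)}\,e^{-\phi^2(t)/2}\,dt<\infty .$$
The classical term $3\log\log\log n$ in $\phi^2$ is thus replaced by $\frac52\log\log\log n$. The optimal estimator is a nonlinear, non-recursive correction of a kernel estimator. Rosenblatt estimators with a bounded, non-negative, compactly supported kernel and non-random polynomial bandwidths cannot pass the classical test.

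**Keywords:** density estimation, integral test, upper and lower classes, law of the iterated logarithm, almost sure minimax bound.

**A.M.S. Classification Nos.** 62G07, 62C20, 60F15.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent with common density $f$, and that $f(x)$ is to be estimated at a fixed point $x$. Wegman and Davies (1975, 1979) studied a recursive relative of the kernel estimator of Rosenblatt (1956),
$$f_n^\dagger(x)=\frac1{n\sqrt{h_n}}\sum_{j=1}^n\frac1{\sqrt{h_j}}K\Big(\frac{x-X_j}{h_j}\Big).$$
Let $S_n$ be the centered sum and $V_n$ its variance. Theorem 3(b) of their report states that $S_n>V_n^{1/2}\phi(V_n)$ occurs finitely or infinitely often according as
$$I_0(\phi)=\int^\infty\frac{\phi(t)}{t}\,e^{-\phi^2(t)/2}\,dt \tag{1}$$
is finite or infinite. This is the test of Kolmogorov and Erdős (1942) for Brownian motion. It concerns one estimator and leaves out the bias. We ask what the test becomes when the bias is included and every estimator is allowed.

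Fix $0<r\le2$ and $L>0$, and put $\bar f(u)=\{f(x+u)+f(x-u)\}/2$. Let $\mathcal F$ be the class of densities such that
$$f(x)>0,\qquad |\bar f(u)-f(x)|\le Lu^r\quad\text{for all sufficiently small }u>0. \tag{2}$$
For $r\le1$ this is implied by the usual Hölder condition, given $f(x)>0$. For $r=2$ it holds whenever $f(x)>0$ and $|f''(x)|<2L$. With $c_r=(r+1)(2r+1)/(4r^2)$, define
$$h(n;a,y)=\Big(\frac{c_r\,a\,y^2}{L^2n}\Big)^{1/(2r+1)},\qquad \psi(n;a,y)=L\,h(n;a,y)^r. \tag{3}$$
Equivalently, $\psi=\psi(n;a,y)$ solves
$$\int(\psi-L|u|^r)_+^2\,du=ay^2/n. \tag{4}$$

Throughout, $\phi\ge2$ is nondecreasing and
$$\psi_n=\psi\big(n;f(x),\phi(n)\big).$$
Asymptotically, $\psi_n$ is the worst bias plus $\phi(n)$ standard deviations of the best kernel estimator. So $\phi$ has the same meaning here as in (1).

We prove that some estimator $T_n$ satisfies $|T_n-f(x)|\le\psi_n$ eventually, almost surely, for every $f\in\mathcal F$ if and only if
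$$I(\phi)=\int^\infty\frac{\phi(t)^{1/2}}{t\log\phi(t)}\,e^{-\phi^2(t)/2}\,dt<\infty. \tag{5}$$
The estimator may depend on $r$, $L$ and $\phi$. For example, writing $\log_j$ for the $j$-fold logarithm, the boundary
$$\phi^2(n)=2\log_2n+\tfrac52\log_3n+b\log_4n$$
can be met if and only if $b>0$. In contrast, the Rosenblatt estimators of Section 5 fail even for $\phi^2=2\log_2n+3\log_3n$.

Laws of the iterated logarithm for particular estimators are given by Hall (1981), Mokkadem, Pelletier and Slaoui (2009), and Huang, Chen and Wu (2014). The best rate at a fixed sample size goes back to Farrell (1972). That an iterated logarithm is unavoidable over all sample sizes was shown in parametric problems by Farrell (1964), Kirichenko and Grünwald (2020), and Duchi and Haque (2024). We know of no earlier integral test for the almost sure minimax error of a density estimator.

Our starting kernel is that of Sacks and Ylvisaker (1981). The pair of densities behind (4) is the hardest pair of optimal recovery; see Korostelev (1993) and Donoho (1994). Nonlinear improvements of linear minimax estimators were found for squared error by Sacks and Strawderman (1982), by a different device.

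Section 2 contains preliminaries. Sections 3 and 4 prove the two halves of the test, and Section 5 treats uncorrected kernel estimators.

## 2. Blocks and Normal Approximation

Put $\omega(y)=y^{1/2}e^{-y^2/2}/\log y$, which decreases for $y\ge2$, and let $N_m=\exp(2^m)$. We call $[N_m,N_{m+1})$ the $m$th *block*. Its contribution to $I(\phi)$ lies between $2^m\omega(\phi(N_{m+1}))$ and $2^m\omega(\phi(N_m))$. Also $2^m\omega(\sqrt m)\to\infty$, while $\sum 2^m\omega(2\sqrt m)<\infty$. These facts give two reductions.

**(A)** If $I(\phi)<\infty$, put $\phi_m=\min\{\phi(N_m),2\sqrt m\}$. Then $\phi_m\le\phi(n)$ on the block, $\phi_m\ge\sqrt m$ for large $m$, and $\sum2^m\omega(\phi_m)<\infty$.

**(B)** If $I(\phi)=\infty$, keep only the blocks with $\phi(N_{m+1})\le2\sqrt m$, and put $\phi_m=\max\{\phi(N_{m+1}),\sqrt m\}$. Then $\phi_m\ge\phi(n)$ on the block, and $\sum2^m\omega(\phi_m)$, taken over the kept blocks, diverges. The same holds for $I_0$, with $ye^{-y^2/2}$ in place of $\omega(y)$.

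Within a block we write $N$ for $N_m$ and $\phi$ for the number $\phi_m$. Thus $\log N=2^m$ and $m\le\phi^2\le4m$. All statements are for large $m$, and $c,C$ denote positive constants that do not depend on $m$.

A quantity is *negligible* if it is $O(N^{-c})$. It remains negligible when multiplied by $e^{Cm}$. Let $\bar\Phi$ be the standard normal tail and put $p=\phi^{-1}e^{-\phi^2/2}$. Then
$$\bar\Phi(\phi+y/\phi)\le Cpe^{-y}\quad(y\ge-\phi^2/2),\qquad \bar\Phi(\phi+y/\phi)\ge cpe^{-y}\quad(|y|\le\phi). \tag{6}$$

We recall Yurinskii's coupling, as given by Pollard (2002, Chapter 10, Theorem 10).

**Lemma 1:** *Let $S$ be a sum of independent centered random vectors $\xi_i$ in $\mathbb R^d$. Let $\delta>0$ and $b=d\delta^{-3}\sum E|\xi_i|^3$. On a suitable probability space there is a centered normal vector $G$, with the covariance matrix of $S$, such that*
$$P[\,|S-G|>3\delta\,]\le Cb\,(1+|\log b|/d),$$
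*where $C$ is absolute.*

In every application, the dimension and the variances are at most a power of $\phi$, and the centered summands are uniformly negligible. Then $S-G$ is negligible except on an event of negligible probability. A negligible change in the covariance matrix of $G$ can be absorbed in the same way.

**Lemma 2:** *Let $N\le\nu\le N^2$ and $n_k=\lceil\nu(1+\phi^{-2})^k\rceil$. Let $\mathcal K$ be a set of at most $\phi^3$ non-negative indices. For $k\in\mathcal K$, let $Z_k$ be the standardization of a sum $\sum g_k(X_i)$ over $\nu\phi^{-6}<i\le n_k$, and suppose that the centered terms of $Z_k$ are uniformly negligible. If $|z-\phi|\le1$ and $Q=\#\{k\in\mathcal K:Z_k\ge z\}$, then*
$$c|\mathcal K|\bar\Phi(z)\le EQ\le EQ^2\le C|\mathcal K|\bar\Phi(z).$$

**Proof:** By Lemma 1, each pair $(Z_j,Z_k)$ may be treated as normal. This gives the lower bound.

For $j<k$, the correlation is at most $\rho=(n_j/n_k)^{1/2}$, by the Cauchy–Schwarz inequality on the common terms. Hence
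$$P[Z_j\ge z,\,Z_k\ge z]\le\bar\Phi\big(z\sqrt{2/(1+\rho)}\big)\le\bar\Phi(z)e^{-z^2(1-\rho)/4}\le\bar\Phi(z)e^{-c\min(k-j,\,\phi^2)}.$$
The last factor has a bounded sum over $k\in\mathcal K$. □

## 3. A Corrected Kernel Estimator

Put $\lambda=2r/(2r+1)$ and $K(u)=\frac{r+1}{2r}(1-|u|^r)_+$. Then
$$\int K=1,\qquad\int|u|^rK=1-\lambda,\qquad\int K^2=\lambda^2c_r.$$
Assume $I(\phi)<\infty$ and make reduction (A). We define the estimator on one block. On finitely many initial blocks it may be arbitrary.

Let $n_k=\lceil N(1+\phi^{-2})^k\rceil$. There are $O(\phi^2\log N)$ such times in the block. Compute the kernel estimate of $f(x)$ from the first $n_0$ observations with bandwidth $N^{-1/2}$. Round it to the nearest positive multiple of $\phi^{-2}$, and call the result $\tilde a$. Put
$$h_k=h(n_k;\tilde a,\phi),\qquad s_k=Lh_k^r,\qquad \hat f_k=\frac1{n_kh_k}\sum_{i\le n_k}K\Big(\frac{x-X_i}{h_k}\Big).$$

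The correction uses observations just outside the bandwidth. Let $\mathcal E$ be the set of integer powers of 2 in $[\phi^{-1/2},(\log\phi)^4]$. For $\varepsilon\in\mathcal E$, divide $(0,\infty)$ into the *cells* $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$, $i\in\mathbb Z$. Let $W=W(k,\varepsilon)$ be the cell immediately to the right of the one containing $h_k$. Then
$$W\subset[h_k,(1+\varepsilon)^2h_k],\qquad |W|\ge\varepsilon h_k.$$
Let $\ell_W$ be the average of $Lu^r$ over $W$, and define
$$A_W=\frac{\#\{i\le n_k:|X_i-x|\in W\}}{2n_k|W|},\qquad U_\varepsilon^\pm=\frac{\phi\sqrt\varepsilon}{s_k}\big\{A_W-\hat f_k\mp(\ell_W-s_k)\big\},$$
$$\Pi^\pm=1+\sum_{\varepsilon\in\mathcal E}\beta_\varepsilon e^{-|U^\pm_\varepsilon|},\qquad \beta_\varepsilon=\phi^{1/2}\min(\varepsilon^{3/4},\varepsilon^{1/4}).$$
Note that $1\le\Pi^\pm\le\phi$. For $n$ in the block with $n_k\le n<n_{k+1}$, set
$$T_n=\hat f_k-\frac{\lambda s_k}{\phi^2}\log\frac{\Pi^+}{\Pi^-}. \tag{7}$$

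The statistic $U^+_\varepsilon$ compares the data in $W$ with the curve $\hat f_k-s_k+Lu^r$. This curve is the likeliest explanation of an overshoot by $s_k$, and the estimate is lowered when it fits. The statistic $U^-_\varepsilon$ does the same for an undershoot.

**Theorem 1:** *If $I(\phi)<\infty$, then for every $f\in\mathcal F$ the estimator (7) satisfies*
$$P_f\big[\,|T_n-f(x)|>\psi_n\ \text{i.o.}\big]=0.$$

**Proof:** Fix $f$ and write $a=f(x)$. Let (2) hold on $(0,u_0]$. Constants may depend on $f$. By the Borel–Cantelli lemma, it suffices to bound the probability of a violation in the block by $C2^m\omega(\phi)$.

The pilot estimate has negligible bias and variance. So $|\tilde a-a|\le\phi^{-2}$ except with negligible probability, and this leaves at most three values for $\tilde a$. By a union bound we may regard $\tilde a$ as one of these numbers. Then $\psi_n\ge s_k(1-C\phi^{-2})$ for $n_k\le n<n_{k+1}$. Consecutive values of $\log h_k$ differ by an amount between $c\phi^{-2}$ and $C\phi^{-2}$.

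Let $O_k$ be the event $T_{n_k}-a>s_k(1-C\phi^{-2})$. We shall show that
$$\sum_kP[O_k]\le Cp\,\phi^{3/2}\,\frac{\log N}{\log\phi}=C2^m\omega(\phi). \tag{8}$$
Undershoots are treated in the same way, with $\bar f-a$ replaced by $a-\bar f$ and the superscripts $\pm$ interchanged.

*One time point.* For $u,h\le u_0$, put
$$d(u)=Lu^r-\bar f(u)+a\in[0,2Lu^r],\qquad \Delta(h)=\frac{2\phi^2}{\lambda Lh^{r+1}}\int_0^hK(u/h)\,d(u)\,du .$$
Thus $\Delta(h)\in[0,\phi^2/r]$ measures how far the bias falls short of its maximum.

The variable $R=\lambda^{-1}\phi^2\{(\hat f_k-a)/s_k-1\}$ has mean $-\phi^2-\Delta(h_k)$ and standard deviation $\phi+O(1/\phi)$. On $O_k$,
$$R>\log(\Pi^+/\Pi^-)-C\ge-\log\phi-C. \tag{9}$$
Let $d_W$ be the average of $d$ over $W$. Since $EA_W=a+\ell_W-d_W$, we have
$$U_\varepsilon^\pm=\mu_\varepsilon^\pm+G_\varepsilon-\lambda\sqrt\varepsilon\,R/\phi,$$
where $G_\varepsilon=\phi\sqrt\varepsilon\,(A_W-EA_W)/s_k$ has bounded variance and
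$$\mu^+_\varepsilon=-\phi\sqrt\varepsilon\,\frac{d_W}{s_k},\qquad \mu_\varepsilon^-=\phi\sqrt\varepsilon\Big(\frac{2\ell_W-d_W}{s_k}-2\Big).$$

The statistics $\hat f_k$ and $A_W$ count disjoint regions, so the covariance of $R$ and $G_\varepsilon$ is negligible. Moreover, $\log\Pi^\pm$ is 1-Lipschitz in $(U_\varepsilon^\pm)$ for the maximum norm. By Lemma 1 we may therefore treat $R$ and $(G_\varepsilon)$ as normal, with $R$ independent of $(G_\varepsilon)$. This changes only the constant in (9) and adds a negligible probability. By (6),
$$P[R>y]\le Cp\,e^{-y-\Delta(h_k)}\qquad(|y|\le3\log\phi). \tag{10}$$

Call $k$ *relevant* if $\Delta(h_k)\le3\log\phi$. For any other $k$, (9) and (10) give $P[O_k]\le Cp\phi^{-2}$. For every $k$, also $P[R>2\log\phi]\le Cp\phi^{-2}$. These terms contribute $O(p\log N)$ to (8).

On the rest of $O_k$ we have $|R|\le2\log\phi$, so $\sqrt\varepsilon\,|R|/\phi\le1$. In (9) we may then replace $\Pi^\pm$ by
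$$\Pi_0^\pm=1+\sum_\varepsilon\beta_\varepsilon e^{-|\mu^\pm_\varepsilon+G_\varepsilon|}.$$
These are independent of $R$. By (10), the remaining probability is at most $Cp\,E[\Pi_0^-/\Pi_0^+]$. Now
$$\Pi_0^-/\Pi_0^+\le1/\Pi_0^++(\Pi_0^--1),\qquad Ee^{|G_\varepsilon|}\le C.$$
Hence the remaining probability is at most $Cp(q_k+q_k')$, where
$$q_k=\min\Big\{1,\ \min_\varepsilon\frac{e^{|\mu_\varepsilon^+|}}{\beta_\varepsilon}\Big\},\qquad q_k'=\sum_\varepsilon\beta_\varepsilon e^{-|\mu^-_\varepsilon|}.$$
It remains to bound the sum of $q_k+q_k'$ over relevant $k$ by $C\phi^{3/2}\log N/\log\phi$.

*Runs.* The function $\Delta$ is continuous. A *run* is a connected component of $\{h\le u_0:\Delta(h)\le\phi^{1/5}\}$ that contains $h_k$ for some relevant $k$.

The function $h^{2r+1}\Delta(h)$ is a constant multiple of $\int_0^h(h^r-u^r)d(u)\,du$, so it is nondecreasing. The run containing a relevant $h_k$ therefore contains $[\phi^{-c}h_k,h_k]$, with $c=1/(20r+10)$. These intervals are disjoint for different runs, and their logarithms lie in a range of length $O(\log N)$. Consequently
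$$\text{there are }O(\log N/\log\phi)\text{ runs.} \tag{11}$$

Let $k$ be relevant, and let $h^*$ be the right endpoint of its run. Call $(k,\varepsilon)$ *interior* if $h'=(1+\varepsilon)^3h_k\le h^*$. In that case $\Delta(h')\le\phi^{1/5}$, and $K(u/h')\ge c\min(\varepsilon,1)$ on $W$. Since $|W|\ge\varepsilon h_k$,
$$|\mu_\varepsilon^+|\le\frac{C\phi^{-4/5}(1+\varepsilon)^{9}}{\sqrt\varepsilon\,\min(\varepsilon,1)}\le C\phi^{-1/20}.$$
Also $\mu^-_\varepsilon=\mu^+_\varepsilon+2\phi\sqrt\varepsilon\,(\ell_W/s_k-1)$, and $\ell_W/s_k-1\ge c\min(\varepsilon,1)$. Thus, for interior pairs,
$$|\mu^+_\varepsilon|\le1,\qquad \mu_\varepsilon^-\ge c\phi^{1/4}. \tag{12}$$
For a given run and a given $\varepsilon$, the non-interior $h_k$ lie in $((1+\varepsilon)^{-3}h^*,h^*]$. They number at most $C\phi^2\log(1+\varepsilon)$, and they occupy at most four cells.

*The sum of $q_k$.* In each run, at most $C\phi^{3/2}$ indices have no interior $\varepsilon$. For these we use $q_k\le1$.

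For any other $k$, take the largest interior $\varepsilon$. By (12), $q_k\le C/\beta_\varepsilon$. If this $\varepsilon$ is not the largest element of $\mathcal E$, then $(k,2\varepsilon)$ is not interior. In each run, such indices contribute at most
$$C\sum_\varepsilon\frac{\phi^2\log(1+2\varepsilon)}{\beta_\varepsilon}\le C\phi^{3/2}.$$
If $\varepsilon$ is the largest element of $\mathcal E$, then $q_k\le C\phi^{-1/2}/\log\phi$, and we sum over all $O(\phi^2\log N)$ indices of the block. With (11), this gives the required bound.

*The sum of $q_k'$.* Terms with $|\mu_\varepsilon^-|\ge c\phi^{1/4}$ contribute $o(\log N)$ over the whole block. By (12), they include all interior pairs.

Now fix a run, an $\varepsilon$, and one of the four cells. While $h_k$ stays in this cell, $W$ does not change. Hence
$$\mu_\varepsilon^-=\phi\sqrt\varepsilon\,(D/s_k-2),$$
with $D$ independent of $k$. If $D/s_k\notin[1,3]$, then $|\mu_\varepsilon^-|\ge\phi^{3/4}$, and the term has already been counted. The other values of $\mu^-_\varepsilon$ are at least $c\sqrt\varepsilon/\phi$ apart. So the sum of $e^{-|\mu_\varepsilon^-|}$ over them is at most $C\phi/\sqrt\varepsilon$. Each run therefore contributes at most
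$$C\sum_\varepsilon\beta_\varepsilon\frac{\phi}{\sqrt\varepsilon}=C\phi^{3/2}\sum_\varepsilon\min(\varepsilon^{1/4},\varepsilon^{-1/4})\le C\phi^{3/2}.$$
Together with (11), this proves (8). □

## 4. A Lower Bound for All Estimators

The preceding proof suggests which densities are hardest. A density that follows $f(x)-L|u-x|^r$ is at risk at about $\phi^2$ separate times per unit of $\log n$. Its rival turns around near the bandwidth, and is at risk at about $\phi$ of these times. We shall see that no estimator does better than the geometric mean $\phi^{3/2}$. The situation can be repeated after every $O(\log\phi)$ units of $\log n$.

Make reduction (B), and let $B=8+4(2r+1)/r$. In each kept block consider the numbers $\nu=N\phi^{Bi}$, $i\ge1$, with $\nu\le N^2\phi^{-B}$. We call these *episodes*. There are between $c2^m/\log\phi$ and $C2^m/\log\phi$ of them in the block.

Starting from a sufficiently late block, list the episodes in order as $\nu_1,\nu_2,\dots$. Write $\phi_{(e)}$ for the value of $\phi$ in the block of $\nu_e$. Then
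$$\nu_{e+1}/\nu_e\ge\max(\phi_{(e)},\phi_{(e+1)})^B. \tag{13}$$
In particular, the ranges $(\nu\phi^{-6},\nu\phi]$ of different episodes are disjoint.

**Theorem 2:** *If $I(\phi)=\infty$, then for every sequence of estimators $T_n=T_n(X_1,\dots,X_n)$ there is an $f\in\mathcal F$ such that*
$$P_f\big[\,|T_n-f(x)|>\psi_n\ \text{i.o.}\big]=1.$$
*If $r\le1$, this $f$ may be chosen to satisfy $|f(u)-f(u')|\le L|u-u'|^r$ on $[x-1,x+1]$.*

**Proof:** Take $x=0$. We draw $f$ at random.

*The prior.* Each episode has parameters $\theta$ and $w$, all independent. The parameter $\theta$ is uniform on $[2-1/\phi,\,2+3/\phi]$. The parameter $w$ equals 0 with probability $1/2$, and is otherwise uniform on $[1/2,3/2]$. Let
$$H_{\theta,w}(v)=\theta-w-|v-w|\qquad(0\le v\le2).$$
Continue this function linearly to the value 0 at $v=4$, and by 0 beyond. It is 1-Lipschitz.

Starting from $a_0=1/4$, define successively
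$$s_e=\psi(\nu_e;a_{e-1},\phi_{(e)}),\qquad F_e(t)=s_eH_{\theta_e,w_e}\big(\max(t/s_e,\phi_{(e)}^{-3})\big),\qquad a_e=a_{e-1}+F_e(0).$$
Put
$$f(u)=\tfrac14+\sum_eF_e(L|u|^r)\qquad(|u|\le1).$$
On $1<|u|\le2$, let $f$ be the constant that makes $\int f=1$. Elsewhere let $f=0$.

If the first episode is late enough, all $a_e$ and all values of $f$ on $[-2,2]$ lie in $[1/8,1/2]$. By (13) and the choice of $B$,
$$4s_{e+1}\le\phi_{(e)}^{-3}s_e .$$
So the $F_e$ vary on disjoint intervals, and their sum is 1-Lipschitz. Hence $f\in\mathcal F$, and the Hölder condition holds when $r\le1$. The episodes after $e$ change $f(u)$, $|u|\le1$, by at most $\phi_{(e)}^{-3}s_e$, and only where $L|u|^r\le\phi_{(e)}^{-3}s_e$.

Let $\mathbf P$ denote the joint law of the parameters and the observations.

*The events.* Fix an episode $e$. Write $\nu,\phi,s,a$ for $\nu_e,\phi_{(e)},s_e,a_{e-1}$, and put $v=v(u)=L|u|^r/s$. Consider the times
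$$n_k=\lceil\nu(1+\phi^{-2})^k\rceil\le2\nu,\qquad k\ge0.$$
Their number is between $c\phi^2$ and $\phi^2$. The numbers
$$t_k=\psi(n_k;a,\phi)/s=(\nu/n_k)^{r/(2r+1)}$$
lie in $[3/4,1]$ and are at least $c\phi^{-2}$ apart.

Let $Z_k^f$ be the standardization under $f$ of $\sum(t_k-v(X_i))_+$, summed over $\nu\phi^{-6}<i\le n_k$. Put $\gamma=(\log\phi)/(2\phi)$. With a constant $C_1$ to be fixed below, let $\Gamma_k$ be the union of the two events
$$\{w=0,\ -Z_k^f\ge\phi+\gamma-C_1/\phi\},\qquad\{t_k\le w\le t_k+1/\phi,\ Z_k^f\ge\phi-\gamma-C_1/\phi\}.$$
Let $E_k=\Gamma_k\cap\{|T_{n_k}-f(0)|>\psi_{n_k}\}$. We claim that
$$\mathbf P[E_k]\ge cp\,\phi^{-1/2}. \tag{14}$$

*A pair of densities.* Fix the parameters of all other episodes. For $\theta\in[2,2+1/\phi]$ and $w\in[t_k,t_k+1/\phi]$, put
$$\theta'=\theta+2(w-t_k)-\phi^{-2}.$$
This lies in the support of the prior. Let $f_0$ and $f_1$ be the densities with parameters $(\theta,0)$ and $(\theta',w)$ in episode $e$. From the definitions,
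$$\frac{f_0(u)-f_1(u)}{s}=\begin{cases}2(t_k-v)+\phi^{-2}+O(\phi^{-3}),& v\le t_k,\\ O(1/\phi),&t_k<v\le4,\\ O(h(\nu;a,\phi)),&\text{elsewhere.}\end{cases} \tag{15}$$
Under either density, $\psi_{n_k}\le st_k(1+O(s))$. By (15) at $u=0$, the estimate $T_{n_k}$ cannot be within the permitted distance of both $f_0(0)$ and $f_1(0)$.

Use the norm $\|g\|^2=n_k\int g^2f_0$, and put $g=(2s/a)(t_k-v)_+$. By (4), $\|g\|^2=4\phi^2$ up to a negligible error. By (15),
$$f_1/f_0-1=-g-g_1-g_2,$$
where $g_1$ is supported on $\{v\le t_k\}$ with $\|g_1\|=O(1/\phi)$, and $g_2$ is supported off that set with $\|g_2\|=O(1)$. All three functions are uniformly negligible. Hence
$$\|f_1/f_0-1\|^2=4\phi^2+O(1),\qquad\langle f_1/f_0-1,\,g\rangle/\|g\|=-2\phi+O(1/\phi).$$

Let $\Lambda=\sum_{i\le n_k}\log(f_1/f_0)(X_i)$ and $Z=Z_k^{f_0}$. The sum defining $Z$ omits at most a fraction $\phi^{-6}$ of the observations. Expanding the logarithm gives, under $f_0$,
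$$E\Lambda=-2\phi^2+O(1),\qquad\operatorname{var}\Lambda=4\phi^2+O(1),\qquad\operatorname{cov}(\Lambda,Z)=-2\phi+O(1/\phi).$$
Therefore $\eta=\Lambda+2\phi^2+2\phi Z$ has bounded mean, bounded variance, and covariance $O(1/\phi)$ with $Z$. The same inner product gives $E_{f_1}Z=-2\phi+O(1/\phi)$, and the variances of $Z$ under $f_0$ and $f_1$ differ negligibly. Thus
$$Z_k^{f_1}=Z+2\phi+O(1/\phi)\qquad\text{when }|Z|\le2\phi. \tag{16}$$

Consider the set of samples
$$\Omega=\{|Z+\phi+\gamma|\le1/\phi,\ |\eta|\le C_2\}.$$
For a normal pair with the moments of $(Z,\eta)$, the conditional mean and variance of $\eta$ are bounded when $|Z|\le2\phi$. So, for $C_2$ large enough, Lemma 1 gives
$$P_{f_0}[\Omega]\ge c\phi^{-1}e^{-(\phi+\gamma)^2/2}\ge cp\phi^{-1/2}.$$

On $\Omega$ we have $\Lambda=\log\phi+O(1)$. By (16), we can fix $C_1$ so that $\Gamma_k$ occurs on $\Omega$ under both parameter values. Every sample in $\Omega$ then lies in $E_k$ under at least one of them. Hence
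$$P_{f_0}[E_k]+\phi^{-1}P_{f_1}[E_k]\ge E_{f_0}\big[1_\Omega\min(1,e^\Lambda/\phi)\big]\ge cp\phi^{-1/2}.$$

Average this uniformly over $(\theta,w)\in[2,2+1/\phi]\times[t_k,t_k+1/\phi]$, and over the other episodes according to the prior. The resulting law of $(\theta,0)$ has density at most 8 with respect to the prior. The map $(\theta,w)\mapsto(\theta',w)$ preserves area, so the law of $(\theta',w)$ has density at most $8\phi$. The averaged left side is therefore at most $16\,\mathbf P[E_k]$. This proves (14).

*Infinitely many errors.* For episode $e$, put
$$Q_e=\sum_k1_{E_k},\qquad Q_e'=\sum_k1_{\Gamma_k},\qquad\pi_e=p\phi^{3/2}=\phi^{1/2}e^{-\phi^2/2}.$$
By (14), $\mathbf EQ_e\ge c\pi_e$. Counting the episodes in each block, (B) gives $\sum\pi_e=\infty$.

Now condition on all the parameters. If $w=0$, at most $\phi^2$ indices $k$ can contribute to $Q_e'$, and by (6) the normal tail in $\Gamma_k$ is $O(p\phi^{-1/2})$. If $w>0$, at most $C\phi$ indices can contribute, and the tail is $O(p\phi^{1/2})$. In both cases Lemma 2 gives
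$$E_fQ_e'\le E_f(Q_e')^2\le C\pi_e,$$
uniformly in the parameters. Given the parameters, the $Q_e'$ are independent, because they use disjoint observations. Since $Q_e\le Q_e'$, every finite set of episodes satisfies
$$\mathbf E\Big(\sum Q_e\Big)^2\le C\sum\pi_e+C\Big(\sum\pi_e\Big)^2 .$$

We apply the second moment inequality, as in Kochen and Stone (1964). Over any set of episodes with $\sum\pi_e\ge1$, some $Q_e$ is positive with probability at least a constant $c_0>0$. Such sets occur arbitrarily late. So the event $A=\{|T_n-f(0)|>\psi_n\text{ i.o.}\}$ has $\mathbf P[A]\ge c_0$.

The constant $c_0$ does not depend on the estimator. The argument also applies, with a common $c_0$, when $X_1,\dots,X_n$ and the parameters of finitely many episodes are held fixed. One uses only later episodes with $\nu\phi^{-6}>n$, and omits the first $n$ terms of $\Lambda$.

Choose $e(n)\uparrow\infty$ so fast that the episodes after $e(n)$ can change the likelihood of $X_1,\dots,X_n$ by at most a factor 2. Let $\mathcal H_n$ be generated by $X_1,\dots,X_n$ and the parameters of the first $e(n)$ episodes. Given $\mathcal H_n$, the other parameters have density at least $1/2$ with respect to their prior. Hence $\mathbf P[A\mid\mathcal H_n]\ge c_0/2$ for every $n$. Lévy's zero-one law gives $\mathbf P[A]=1$. By Fubini's theorem, $P_f[A]=1$ for almost every $f$ drawn from the prior. □

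To first order, Theorems 1 and 2 show that the smallest almost sure bound on
$$\limsup_n\Big(\frac{n}{f(x)\log_2n}\Big)^{r/(2r+1)}|T_n-f(x)|$$
that any estimator achieves throughout $\mathcal F$ is $(2c_r)^{r/(2r+1)}L^{1/(2r+1)}$.

Theorem 4 of the 1975 report asserts that this limit is zero for Yamato's recursive estimator, under a differentiability assumption. By Theorem 2, no estimator has that property throughout $\mathcal F$. The assertion rests on Lemma 2 of the report, which fails for $b_n=c_n=s_n=n$; we have not used it.

## 5. Uncorrected Kernel Estimators

We finally show that the gain over (1) cannot be had by choosing a non-negative kernel and a bandwidth well, even when they are tuned to the true density.

**Theorem 3:** *Let $K_0$ be a bounded probability density with compact support. Let $b_n$ be non-random, with $n^{\delta-1}\le b_n\le n^{-\delta}$ for some $\delta>0$ and all large $n$. Put*
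$$\tilde f_n=\frac1{nb_n}\sum_{i\le n}K_0\Big(\frac{X_i-x}{b_n}\Big).$$
*Let $f\in\mathcal F$ satisfy $f(x+u)=f(x)+L|u|^r$ near $u=0$. If $I_0(\phi)=\infty$, then*
$$P_f\big[\tilde f_n-f(x)>\psi_n\ \text{i.o.}\big]=1.$$

**Proof:** Make reduction (B) for $I_0$, and form episodes as in Section 4. Write $a=f(x)$, $\kappa(u)=b_n^{-1}K_0(u/b_n)$ and $\psi=\psi(n;a,\phi)\ge\psi_n$. Since $\kappa\ge0$, the Cauchy–Schwarz inequality and (4) give
$$\psi-(E\tilde f_n-a)=\int(\psi-L|u|^r)\kappa(u)\,du\le\phi\Big(\frac an\int\kappa^2\Big)^{1/2}.$$
Up to a negligible relative error, the right side is $\phi$ standard deviations of $\tilde f_n$. It therefore suffices to show that the standardized estimator is at least $\phi+1/\phi$ infinitely often.

In each episode use all the times $n_k=\lceil\nu(1+\phi^{-2})^k\rceil\le\nu\phi$. Their number is of exact order $\phi^2\log\phi$. At time $n_k$, the standardized estimator equals
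$$\sqrt{1-\alpha_k}\,Z_k+Y_k .$$
Here $Z_k$ is the standardized sum over $\nu\phi^{-6}<i\le n_k$, and $Y_k$ is the centered contribution of the earlier observations, with variance $\alpha_k\le\phi^{-6}$.

By Lemma 1, $P[Y_k<-1/\phi]$ is at most $\bar\Phi(\phi^2/2)$ plus a negligible term. These probabilities are summable over all the times used, because $\phi^2\ge m$. So almost surely $Y_k\ge-1/\phi$ at all but finitely many of these times.

By Lemma 2 and the second moment inequality, some $Z_k$ in the episode is at least $\phi+3/\phi$ with probability at least $cp\phi^2\log\phi$. These events are independent for different episodes. Their probabilities over a block add up to at least $c2^m\phi e^{-\phi^2/2}$, so the full series diverges. The second Borel–Cantelli lemma completes the proof. □

The estimator (7) is not recursive, and it uses $r$ and $L$. Theorem 2 applies to recursive and adaptive estimators as to all others, but we have not determined the exact test within either of those classes.

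## REFERENCES

Donoho, D.L. (1994), Statistical estimation and optimal recovery, *Ann. Statist.*, 22, pp. 238–270.

Duchi, J.C. and Haque, S. (2024), An information-theoretic lower bound in time-uniform estimation, *Proc. 37th Conference on Learning Theory*.

Erdős, P. (1942), On the law of the iterated logarithm, *Ann. of Math.*, 43, pp. 419–436.

Farrell, R.H. (1964), Asymptotic behavior of expected sample size in certain one sided tests, *Ann. Math. Statist.*, 35, pp. 36–72.

Farrell, R.H. (1972), On the best obtainable asymptotic rates of convergence in estimation of a density function at a point, *Ann. Math. Statist.*, 43, pp. 170–180.

Hall, P. (1981), Laws of the iterated logarithm for nonparametric density estimators, *Z. Wahrscheinlichkeitstheorie*, 56, pp. 47–61.

Huang, Y., Chen, X. and Wu, W.B. (2014), Recursive nonparametric estimation for time series, *IEEE Trans. Inform. Theory*, 60, pp. 1301–1312.

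Kirichenko, A. and Grünwald, P. (2020), Minimax rates without the fixed sample size assumption, arXiv preprint.

Kochen, S. and Stone, C. (1964), A note on the Borel–Cantelli lemma, *Illinois J. Math.*, 8, pp. 248–251.

Korostelev, A.P. (1993), An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Theory Probab. Appl.*, 38, pp. 737–743.

Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009), The stochastic approximation method for the estimation of a multivariate probability density, *J. Statist. Plann. Inference*, 139, pp. 2459–2478.

Pollard, D. (2002), *A User's Guide to Measure Theoretic Probability*, Cambridge University Press, Cambridge.

Rosenblatt, M. (1956), Remarks on some nonparametric estimates of a density function, *Ann. Math. Statist.*, 27, pp. 832–837.

Sacks, J. and Strawderman, W. (1982), Improvements on linear minimax estimates, *Statistical Decision Theory and Related Topics III*, 2, pp. 287–304.

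Sacks, J. and Ylvisaker, D. (1981), Asymptotically optimum kernels for density estimation at a point, *Ann. Statist.*, 9, pp. 334–346.

Wegman, E.J. and Davies, H.I. (1975), Remarks on some recursive estimators of a probability density, Institute of Statistics Mimeo Series No. 1021, University of North Carolina. Theorem and lemma numbers refer to this version.

Wegman, E.J. and Davies, H.I. (1979), Remarks on some recursive estimators of a probability density, *Ann. Statist.*, 7, pp. 316–327.
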